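\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Lower Bounds For The Explicit Profile Score And Its Refinements In The Joint Model of Survival and Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the joint model of survival and longitudinal data, the profiled baseline hazard is an implicit function of the other parameters. Differentiating it with the E-step weights held fixed gives an explicit score, which has been proposed as the efficient score and is used to compute standard errors. In this paper we study how far this score can be improved. We assume normal random effects, a fixed visit schedule, smooth covariates and independent censoring on a bounded interval. In growth curve models, the explicit score is efficient only when the association parameter $\alpha$ is zero. For $\alpha\ne0$, the best score for $\alpha$ obtained from it by $k$ linearized Breslow updates, with arbitrary extrapolation, has mean squared error $\exp\{-4k\log k+O(k)\}$. The lower bound here needs an inequality which holds in random intercept models with time-constant covariates, and also with a random slope of small variance. In a random intercept example whose error standard deviation $\sigma$ tends to infinity, the large-sample coverage of the Wald interval passes from zero to its nominal level at $k\sim\log\sigma/(2\log\log\sigma)$.
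\end{abstract}

\section{Introduction}

Joint models relate the risk of an event to a marker which is measured occasionally and with error (Wulfsohn and Tsiatis, 1997). They are usually fitted by the EM algorithm, with a Breslow-type update for the baseline hazard. Zeng and Cai (2005) established the efficiency of maximum likelihood in models of this kind. Standard errors are harder to obtain, because the weights in the Breslow update depend on the hazard which is being updated.

Mohammad, Hirose, Surya and Yao (2021) differentiated the update with these weights held fixed. They stated that the resulting explicit score is the efficient score, and that the inverse of its second moment is the asymptotic variance (their Theorems 1 and 4). The FastJM package uses the same device as an approximation (Li et al., 2026, Appendix B.4.3). On the other hand, Hsieh, Tseng and Wang (2006) had already argued, with supporting simulations, that ignoring the implicit dependence gives standard errors which are too small. Xu, Baines and Wang (2014) proposed remedies based on numerical differentiation, and Hirose (2016) studied the differentiability of such implicit functions. To our knowledge, this literature has not determined when the explicit score is exact, or how many updates are needed to correct it.

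In this paper we address both questions, under assumptions A1--A3 below. Theorem-1 shows that in growth curve models the explicit score is efficient if and only if $\alpha=0$. Our main result concerns the smallest mean squared error $\Delta_k$ which can be reached from the explicit score by $k$ linearized updates. For the score of $\alpha\neq0$, Theorem-2 and Theorem-3 give
\[
(c/k)^{4k}\le\Delta_k\le(C/k)^{4k},\qquad k\ge1.
\]
The lower bound uses a further inequality, A4, which is automatic in random intercept models with time-constant covariates. So in these models no finite number of updates gives the efficient score. Theorem-4 and Theorem-5 show, in an example, that the variance can then be understated by an arbitrarily large factor, and they locate the number of updates at which valid coverage is restored.

The upper bound follows the classical argument for superlinear convergence of conjugate gradients (Winther, 1980; see Francesconi et al., 2026, for recent bounds of this type). The lower bound of Greenbaum (1979) concerns a right-hand side chosen to be the worst for the given $k$, and special right-hand sides can converge faster (Beckermann and Kuijlaars, 2002). Here the model dictates both the operator and the right-hand side. Our main step is to show that this right-hand side has substantial mass in many separated parts of the spectrum. We then interpolate, in the spirit of Greenbaum's formula. The link between information operators and Sturm--Liouville equations which we use is familiar from transformation models (Bickel et al., 1993).

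Section-2 sets out the model. Section-3 defines the scores and gives the general theorems. The example is in Section-4, and Section-5 discusses the scope of the results. The longer proofs are in the Supplementary Materials at the end of the paper.

\section{Joint Model of Survival and Longitudinal Data}

We describe one of $n$ independent and identically distributed subjects. The marker and its measurements are
\[
m(t)=x(t)^\top\beta+z(t)^\top b,\qquad y_j=m(t_j)+\varepsilon_j,
\]
where $b\sim N_r(0,D)$ and the errors $\varepsilon_j\sim N(0,\sigma^2)$ are independent. Given $b$, the errors and the covariates, the event time $T^*$ has hazard
\[
\lambda_0(t)e^{\eta(t)},\qquad \eta(t)=\gamma^\top w+\alpha m(t).
\]
Let $T^c$ be the censoring time, $T=\min(T^*,T^c)$ and $\delta=1\{T^*\le T^c\}$. The observation $O$ consists of $T$, $\delta$, the covariates, and the $y_j$ with $t_j\le T$. The parameter of interest is $\theta=(\alpha,\beta,\gamma,\sigma^2,D)$. The cumulative baseline hazard $\Lambda$ is unknown, with true value $\Lambda_0(t)=\int_0^t\lambda_0(s)ds$.

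\medskip\noindent\underline{Assumptions:}

\head{A1:} The function $\lambda_0$ is positive and Lipschitz on $[0,\tau]$. The time $T^c\le\tau$ is independent of all other variables. It has positive mass at $\tau$ and a Lipschitz density, possibly zero, on $[0,\tau)$.

\head{A2:} The covariates $(w,x,z)$ are independent of $(b,\varepsilon)$. They are uniformly bounded, as are the first two derivatives of $x$ and $z$. The first component of $z$ is $1$.

\head{A3:} The schedule $0=t_1\le\dots\le t_J<\tau$ is fixed, $\sigma>0$, and $D$ is positive definite.

\medskip
A prime denotes a time derivative, $E_b=E(\cdot\mid O)$, and $\|X\|_p=(E|X|^p)^{1/p}$. The positive constants $c,C$ may depend on the model and change from line to line. They never depend on $k$.

\section{Estimation}

\subsection{EM Algorithm}

Let $Y(t)=1\{T\ge t\}$. At the population level, an E-step followed by the Breslow formula replaces $\Lambda$ by
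\begin{equation}\label{breslow}
\Psi(\theta,\Lambda)(t)=\int_0^t\frac{P(T\in ds,\ \delta=1)}{E\big[Y(s)\,E_{\theta,\Lambda}\{e^{\eta_\theta(s)}\mid O\}\big]}.
\end{equation}
The profiled hazard solves $\Lambda=\Psi(\theta,\Lambda)$. It depends on $\theta$ through $\eta_\theta$ and also through the weights $E_{\theta,\Lambda}(\cdot\mid O)$. The explicit score accounts only for the first dependence.

\subsection{Score Functions}

Fix a coordinate of $\theta$, or more generally a direction, and let a dot denote the corresponding derivative at the true value. Put
\[
L_0(t)=E[Y(t)e^{\eta(t)}],\qquad \bar h(t)=\frac{E[Y(t)\dot\eta(t)e^{\eta(t)}]}{L_0(t)},\qquad
M(t)=\delta1\{T\le t\}-\int_0^tYe^{\eta}d\Lambda_0 .
\]
Both $L_0$ and $\bar h$ are Lipschitz, and $L_0\ge c$. With $\ell_y=\log p(y\mid b)$ and $\ell_b=\log p(b)$, define
\begin{equation}\label{score}
U=\int_0^\tau(\dot\eta-\bar h)\,dM+\dot\ell_y+\dot\ell_b,\qquad S=E_bU .
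\end{equation}
We call $S$ the \emph{explicit score}. It is the score (3.15) of Mohammad et al.\ (2021) at the true parameter. For the coordinate $\alpha$ it equals the survival score of their Theorem 4.

Let $\cH=L^2(L_0\,d\Lambda_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The score for perturbing the log baseline hazard in the direction $h\in\cH$ is $Bh=E_b\int h\,dM$. The score for $\theta$ is $S+B\bar h$. Hence the efficient score $S_\eff$ is the residual of $S$ after projection on the closure of $B\cH$, and the efficient information is $I_\eff=ES_\eff^2$.

We describe the missing information by
\[
\xi(t)=e^{\eta(t)}-E_be^{\eta(t)},\qquad \zeta=U-S,\qquad Rh=\int_0^Th\,\xi\,d\Lambda_0,
\]
\begin{equation}\label{Kg}
Kh(t)=\frac{E[Y(t)\xi(t)\,Rh]}{L_0(t)},\qquad g(t)=\frac{E[Y(t)\xi(t)\,\zeta]}{L_0(t)}.
\end{equation}
Thus $K=R^*R$ and $g=R^*\zeta$. The next lemma is a form of the missing information principle (Dempster, Laird and Rubin, 1977; Louis, 1982).

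\head{Lemma-1:} \emph{Under A1--A3, $K$ is compact and nonnegative, and $\|K\|<1$. With $h^*=(1-K)^{-1}g$, we have $S_\eff=S-Bh^*$ and, for every $h\in\cH$,}
\begin{equation}\label{gap}
E(S-Bh)^2-I_\eff=E(S-Bh-S_\eff)^2=\langle h-h^*,(1-K)(h-h^*)\rangle .
\end{equation}
\emph{In particular, $S$ is efficient if and only if $g=0$.}

\head{Proof:} The decomposition $\int h\,dM=Bh-Rh$ is orthogonal, and $E(\int h\,dM)^2=\|h\|^2$. So $B^*B=1-K$. Each of the three terms of $U$ is orthogonal to $\int h\,dM$. For the first this follows from the definition of $\bar h$. The second has mean zero given $(b,T,\delta)$ and the covariates. The third is a function of $b$, and $E(\int h\,dM\mid b)=0$. Therefore $E[S\,Bh]=E[\zeta\,Rh]$, which says that $B^*S=g$.

The operator $K$ has a bounded kernel, so it is compact. Suppose that $Bh=0$. On $\{\delta=1\}$ this means $h(T)=\int_0^Th\,E_be^\eta\,d\Lambda_0$. Conditioning on $T=t$ and $\delta=1$ gives $|h(t)|\le C\int_0^t|h(s)|ds$, and $h=0$ by Gronwall's inequality. So $1$ is not an eigenvalue of $K$, and $\|K\|<1$. The normal equation for the projection is $(1-K)h=g$, and \eqref{gap} is Pythagoras' theorem. \done

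We speak of a \emph{growth curve model} if $z(t)$ is nonrandom, $z(t)$ is a subvector of $x(t)$, and $z(t_1),\dots,z(t_J)$ span $\mathbb R^r$. The usual model with a random intercept and slope and two distinct visit times is an example.

\head{Theorem-1:} \emph{In a growth curve model satisfying A1--A3, the vector of explicit scores equals the efficient score for $\theta$ if and only if $\alpha=0$.}

\head{Proof:} If $\alpha=0$, then $\xi=0$ and so $g=0$ in every coordinate.

Let $\alpha\ne0$, and consider the coordinates of $\beta$ which multiply $z$. For these $\dot\eta=\bar h=\alpha z$, so
\[
\zeta=-G(b-E_bb),\qquad G=\sigma^{-2}\sum_{t_j\le T}z(t_j)z(t_j)^\top .
\]
Put $A=G+D^{-1}$ and $F(b)=\int_0^Te^\eta d\Lambda_0$. The density of $b$ given $O$ is proportional to $e^{-\phi}$, where $\phi(b)$ is $b^\top Ab/2+F(b)$ plus a linear function. Let $V$ be its covariance matrix and $W=A^{-1}-V$. The inequality of Brascamp and Lieb (1976, Theorem 4.1) bounds the covariance of such a density by the mean of $(\nabla^2\phi)^{-1}$. Here $\nabla^2F=\alpha^2\int_0^Tzz^\top e^\eta d\Lambda_0$ is nonnegative definite and nonzero. Hence $W$ is nonnegative definite and nonzero.

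Integration by parts shows that $\Cov(b,\nabla\phi\mid O)$ is the identity matrix, so $\Cov(b,\nabla F\mid O)=WA$. Since $R(\alpha z)=\nabla F-E_b\nabla F$, we obtain
\[
-\tr\big\{E[\zeta\,R(\alpha z)^\top]D\big\}=E\tr(GWAD)=E\tr(GWGD)+E\tr(GW).
\]
Both traces on the right are nonnegative. On $\{T=\tau\}$, which has positive probability, $G$ is positive definite and $\tr(GW)>0$. Thus $g\ne0$ in at least one coordinate, and Lemma-1 applies. \done

\noindent\textbf{Remark:} Mohammad et al.\ (2021) also assume that $p(T,\delta\mid b)$ is bounded away from zero. For normal $b$, this can hold uniformly in $b$ only if $\alpha=0$. Theorem-1 shows that their efficiency statement does not extend to any growth curve model with $\alpha\ne0$.

\subsection{Accuracy of the Refined Score Functions}

To correct $S$, one can differentiate through further updates \eqref{breslow}. Move $\theta$ by $\epsilon$ in the chosen direction, and take $d\Lambda=\exp\{-\epsilon(\bar h+h)\}d\Lambda_0$ with $h$ bounded. This path has observed score $S-Bh$, and the missing part of its complete-data score is $\zeta+Rh$. So the derivative of $E_{\theta,\Lambda}\{e^{\eta_\theta(t)}\mid O\}$ at $\epsilon=0$ is
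\[
E_b[\dot\eta(t)e^{\eta(t)}]+E_b[\xi(t)(\zeta+Rh)].
\]
By \eqref{Kg}, the updated log hazard has derivative $-(\bar h+g+Kh)$. The \emph{linearized Breslow update} is therefore
\[
h\longmapsto g+Kh .
\]

The explicit score corresponds to $h=0$. Start there and make $k$ updates, allowing any linear combination of the earlier directions before and after each update. The result lies in
\[
\mathcal K_k=\operatorname{span}\{g,Kg,\dots,K^{k-1}g\},\qquad \mathcal K_0=\{0\}.
\]
We call $S-Bh$ with $h\in\mathcal K_k$ a \emph{score of depth $k$}. This includes plain iteration, its linear extrapolations and conjugate gradients. The coefficients may depend on the true model in any way. Define
\[
I_k=\min_{h\in\mathcal K_k}E(S-Bh)^2,\qquad \Delta_k=I_k-I_\eff .
\]
By \eqref{gap}, $\Delta_k$ is the smallest mean squared error of a score of depth $k$. It is also the smallest amount by which the second moment of such a score overstates the information.

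\head{Theorem-2:} \emph{Suppose that A1--A3 hold and $\alpha\ne0$. Fix a direction in $\theta$.}
\begin{enumerate}
\item \emph{There is $C$ such that $\Delta_k\le(C/k)^{4k}$ for all $k\ge1$.}
\item \emph{If the equation $Kh=g$ has no solution in $\cH$, there is $c>0$ such that $\Delta_k\ge(c/k)^{4k}$ for all $k\ge1$.}
\end{enumerate}

For the association parameter, the hypothesis of part 2 can be checked without solving an integral equation. Let $U_\alpha$ be the $\alpha$-coordinate of $U$. Let $v_0>0$ be the variance of $m(0)$ given the covariates and the measurements at time $0$.

\head{A4:} $\displaystyle\ \lambda_0(0)\,E[v_0e^{2\eta(0)}]>\|U_\alpha\|_2\,\inf_{s\in\mathbb R}\big\|\{m'(0)-s\}e^{\eta(0)}\big\|_2 .$

\head{Theorem-3:} \emph{Suppose that A1--A4 hold and $\alpha\ne0$. For the coordinate $\alpha$, the equation $Kh=g$ has no solution in $\cH$. Consequently no score of finite depth is efficient, and}
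\[
\log\Delta_k=-4k\log k+O(k).
\]

\noindent\textbf{Remark:} The right side of A4 is zero whenever $m'(0)$ is nonrandom. This covers every random intercept model with time-constant covariates, with or without a common time trend. For $x(t)=z(t)=(1,t)^\top$, the right side tends to zero with the slope variance, while the left side does not depend on that variance. So A4 also holds for a random slope of sufficiently small variance.

By Theorem-3, the least depth at which $\Delta_k$ falls below the sampling order $n^{-1/2}$ is $\{1+o(1)\}\log n/(8\log\log n)$. The proofs of Theorem-2 and Theorem-3 are in the Supplementary Materials.

\section{Application}

Consider the random intercept model without covariates, with $J\ge2$ measurements at time $0$:
\begin{equation}\label{example}
y_j=\mu+b+\varepsilon_j,\qquad \eta=\alpha(\mu+b),\qquad T^c=\tau .
\end{equation}
The true values are $\mu=0$ and $\Lambda_0(t)=t$. We fix $\alpha\ne0$, $D$, $J$ and $\tau$, and vary $\sigma$. Assumptions A1--A4 hold. First we examine the proposed variance matrix $\Sigma=(E[SS^\top])^{-1}$, where $S$ is now the vector of explicit scores.

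\head{Theorem-4:} \emph{In model \eqref{example}, let $\alpha,\mu,D,\sigma^2$ and $\Lambda$ all be unknown. Then $\Sigma$ exists for all sufficiently small and all sufficiently large $\sigma$.}
\begin{enumerate}
\item \emph{As $\sigma\to0$, we have $\Sigma_{\mu\mu}\to D/\{1+\alpha^2D\,P(\delta=1)\}$. Every regular estimator of $\mu$ has asymptotic variance at least $D$.}
\item \emph{As $\sigma\to\infty$, $\Sigma_{\alpha\alpha}$ has a finite limit. Every regular estimator of $\alpha$ has asymptotic variance at least $c\sigma^2$.}
\end{enumerate}

So accurate measurements do not remove the error. If $\alpha^2D=2$ and half of the subjects have an event, the limiting reported variance for $\mu$ is half that of the sample mean of the true marker values.

Next let $\alpha$ and $\Lambda$ be the only unknowns. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of $\sqrt n(\hat\alpha-\alpha)$ for a regular estimator is $N(0,I_\eff^{-1})$ convolved with another law. Suppose that $\hat I$ consistently estimates the second moment of a score of depth $k$. Then the interval $\hat\alpha\pm z_*(n\hat I)^{-1/2}$, with $z_*>0$, has limiting coverage at most
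\[
\Pi(k,\sigma)=2\Phi\big(z_*\sqrt{I_\eff/I_k}\big)-1,
\]
where $\Phi$ is the standard normal distribution function. Equality holds for an efficient estimator and the best score of depth $k$.

\head{Theorem-5:} \emph{In model \eqref{example}, let only $\alpha$ and $\Lambda$ be unknown. There are $c,C>0$ such that, for all sufficiently large $\sigma$ and all $k\ge1$,}
\[
\sigma^2(c/k)^{4k}\le \frac{I_k}{I_\eff}-1\le\sigma^2(C/k)^{4k}.
\]
\emph{For every $\epsilon\in(0,1/2)$, as $\sigma\to\infty$,}
\[
\Pi(k,\sigma)\longrightarrow
\begin{cases}
0&\text{if }k\le(\tfrac12-\epsilon)\log\sigma/\log\log\sigma,\\[2pt]
2\Phi(z_*)-1&\text{if }k\ge(\tfrac12+\epsilon)\log\sigma/\log\log\sigma.
\end{cases}
\]

Both theorems are proved in the Supplementary Materials.

\section{Discussion}

In growth curve models, the explicit score is efficient only when the marker is unrelated to the event (Theorem-1). Under A4, refining the score for $\alpha\ne0$ never makes it exact, and the best error after $k$ updates is $k^{-4k}$ up to a factor $e^{O(k)}$ (Theorem-2 and Theorem-3). The best direction is the $k$th conjugate gradient iterate for $(1-K)h=g$. The correction is therefore fast, but no number of steps fixed in advance is safe for all noise levels (Theorem-5).

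Our bounds concern population scores, and we have not studied the sampling error in estimating $K$ and $g$. The lower bound covers refinement by linearized Breslow updates, and it makes no claim about other ways of solving the normal equation. We do not know whether A4 can be removed for random slopes of large variance.

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

Throughout, A1--A3 hold and $\alpha\ne0$.

\subsection*{The Missing Information Form}

Until the end of the proof of Theorem-2, we identify $h\in\cH$ with its primitive $u(t)=\int_0^th\,d\Lambda_0$. Then $\cH$ consists of the absolutely continuous $u$ with $u(0)=0$ and
\[
\|u\|^2=\int_0^\tau a\,(u')^2dt<\infty,\qquad a=L_0/\lambda_0 .
\]
The function $a$ is Lipschitz and bounded away from zero. Let $\nu$ be Lebesgue measure on $(0,\tau)$ plus a unit mass at $\tau$. The $\nu$-density of $T$ lies between two positive constants. Integration by parts gives
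\[
Ru=u(T)\xi(T)-\int_0^Tu\,\xi'\,dt ,
\]
and we use this formula to define $Ru$ for all $u\in L^2(\nu)$. Put $Q(u,v)=E[Ru\,Rv]$. For $u,v\in\cH$ we have $Q(u,v)=\langle Ku,v\rangle$.

The visit times cut $(0,\tau)$ into finitely many open intervals, which we call \emph{pieces}. A function on $(0,\tau]$ is \emph{piecewise Lipschitz} if it is bounded and is Lipschitz on each piece. We write $\|\varphi\|_{BV}$ for the sum of $\sup|\varphi|$ and the total variation of $\varphi$ on $(0,\tau]$.

\head{Lemma-2:} \emph{For $u,v\in L^2(\nu)$,}
\[
Q(u,v)=\int v\,(\rho u+\Gamma u)\,d\nu,\qquad E[\zeta\,Rv]=\int fv\,d\nu .
\]
\emph{Here $\rho$ and $f$ are piecewise Lipschitz, $\rho\ge c$, and $\Gamma$ is an integral operator with a symmetric kernel satisfying $\sup_s\|\Gamma(s,\cdot)\|_{BV}\le C$. Moreover,}
\begin{equation}\label{equiv}
c\int u^2d\nu\le Q(u,u)\le C\int u^2d\nu .
\end{equation}
\emph{For each $\varphi$ of bounded variation, $(\rho+\Gamma)\psi=\varphi$ has a solution with $\|\psi\|_{BV}\le C\|\varphi\|_{BV}$. This solution is piecewise Lipschitz if $\varphi$ is.}

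\head{Proof:} Let $Z_0=Ce^{C|b|}(1+|\varepsilon|^2)$ with $C$ large, and $Z=Z_0+E_bZ_0$. Then $Z$ bounds $|\zeta|$, $|\xi|$, $|\xi'|$ and $|\xi''|$. Also $\sup_tE(Z^p\mid T=t)<\infty$ for every $p$.

Let $\rho(t)$, $\rho_1(s,t)$ and $f_1(t)$ be the $\nu$-densities of the measures
\[
E[\xi(T)^2;T\in dt],\qquad E[\xi'(s)\xi(T);T\in dt],\qquad E[\zeta\xi(T);T\in dt].
\]
Expanding $Ru$ and $Rv$ gives the two representations, with
\begin{align*}
\Gamma(s,t)&=-\rho_1(s,t)1\{s<t\}-\rho_1(t,s)1\{t<s\}+1\{s,t<\tau\}E[Y(s\vee t)\xi'(s)\xi'(t)],\\
f(t)&=f_1(t)-1\{t<\tau\}E[\zeta Y(t)\xi'(t)].
\end{align*}
The bounds by $Z$ show that the two expectations displayed here are Lipschitz in each variable on $(0,\tau)$, and that $\rho_1$ is Lipschitz in $s$.

For the dependence of the densities on $t$, fix a piece and $d\in\{0,1\}$. Let $\cG$ be generated by the covariates and the measurements scheduled before this piece. Given $\cG$, $T=t$ and $\delta=d$, the law of $b$ is its law given $\cG$, reweighted by
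\[
\pi_t=\exp\Big\{d\,\eta(t)-\int_0^te^\eta d\Lambda_0\Big\}.
\]
Write $E_t$ and $\Cov_t$ for this law. The contribution of $\{\delta=d\}$ to each of the three densities has the form
\begin{equation}\label{density}
c_d(t)\,E[\pi_t\Cov_t(X_t,e^{\eta(t)})].
\end{equation}
Here $c_1(t)=\lambda_0(t)P(T^c\ge t)$ and $c_0$ is the censoring density. The variable $X_t$ is $e^{\eta(t)}$, or $\eta'(s)e^{\eta(s)}$, or the value of $U$ at $(T,\delta)=(t,d)$. In each case $|X_t|$, $|\partial_tX_t|$ and $|\partial_t\log\pi_t|$ are at most $Z_0$. We have
\[
\partial_tE_tX_t=E_t\partial_tX_t+\Cov_t(X_t,\partial_t\log\pi_t).
\]
By Jensen's inequality, the derivative of the expectation in \eqref{density} is therefore at most $CE[\pi_tZ_0^3]\le C$ in absolute value. So $\rho$ and $f$ are piecewise Lipschitz. Also, within each piece, $\Gamma(\cdot,t)$ is Lipschitz on either side of $t$, uniformly in $t$. This gives the bound on its variation, and shows that $\Gamma u$ is piecewise Lipschitz for bounded $u$.

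Since $\alpha z(t)\ne0$, the conditional variance of $e^{\eta(t)}$ is positive. Thus $\rho(\tau)>0$, and \eqref{density} with $d=1$ and $X_t=e^{\eta(t)}$ is positive and continuous on the closure of each piece. Hence $\rho\ge c$.

The upper bound in \eqref{equiv} follows because $\rho$ and $\Gamma$ are bounded. For the lower bound, take conditional $L^2$ norms in the definition of $Ru$ to get
\[
c|u(t)|\le E[(Ru)^2\mid T=t]^{1/2}+C\int_0^t|u(s)|ds .
\]
Apply Gronwall's inequality, square and integrate.

By \eqref{equiv}, $\rho+\Gamma$ has a bounded inverse on $L^2(\nu)$. The last two assertions follow from $\psi=(\varphi-\Gamma\psi)/\rho$ and $\|\Gamma\psi\|_{BV}\le C\int|\psi|d\nu$. \done

\subsection*{Proof of Theorem-2}

By \eqref{equiv}, $K$ is injective. Let $1>\kappa_1\ge\kappa_2\ge\dots>0$ be its eigenvalues, and put $\omega_j=\kappa_j^{-1/2}$. Choose orthogonal eigenfunctions $u_j$ with $Q(u_j,u_j)=1$, so that $\|u_j\|=\omega_j$. As $\cH$ is dense in $L^2(\nu)$, they form an orthonormal basis of $L^2(\nu)$ for the inner product $Q$.

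Let $\psi$ solve $(\rho+\Gamma)\psi=f$, and put $\psi_j=Q(\psi,u_j)$. Then $\langle g,v\rangle=Q(\psi,v)$ for $v\in\cH$. The residuals $g-(1-K)h$ with $h\in\mathcal K_k$ are exactly the vectors $p(K)g$, where $p$ is a polynomial of degree at most $k$ with $p(1)=1$. By \eqref{gap},
\begin{equation}\label{poly}
\Delta_k=\min_{\deg p\le k,\ p(1)=1}\ \sum_jp(\kappa_j)^2\,\frac{\kappa_j\psi_j^2}{1-\kappa_j}.
\end{equation}

\head{Step 1: the upper bound.} If $u\in\cH$ vanishes at the $j$ points $\tau/j,2\tau/j,\dots,\tau$, then Poincar\'e's inequality and \eqref{equiv} give $Q(u,u)\le Cj^{-2}\|u\|^2$. By the min--max principle, $\kappa_j\le Cj^{-2}$ for all $j$. Take $p(s)=\prod_{j\le k}(s-\kappa_j)/(1-\kappa_j)$ in \eqref{poly}. This gives
\[
\Delta_k\le\Delta_0\prod_{j\le k}\Big(\frac{\kappa_j}{1-\kappa_1}\Big)^2\le\Delta_0\frac{C^k}{(k!)^4}\le(C/k)^{4k}.
\]

\head{Step 2: no spectral window carries much mass.} For integers $l\ge1$, put
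\[
\mu_l=\sum_{j:\ l\le\omega_j<l+1}\psi_j^2 .
\]
We claim that
\begin{equation}\label{window}
\mu_l\le C_1l^{-2}.
\end{equation}
Let $u$ be a combination of the $u_j$ with $l\le\omega_j<l+1$, normalized by $Q(u,u)=1$. It is enough to prove $|Q(\psi,u)|\le C/l$. Put $v=Ku$ and $\tilde u=u-l^2v$. The eigenfunction expansion gives
\begin{equation}\label{sizes}
\|v\|^2\le l^{-2},\qquad Q(v,v)\le l^{-4},\qquad Q(\tilde u,\tilde u)\le4l^{-2}.
\end{equation}
Since $\langle v,\cdot\rangle=Q(u,\cdot)$ on $\cH$, the function $q=av'$ satisfies
\[
q(t)=\int_{(t,\tau]}(\rho u+\Gamma u)\,d\nu,\qquad 0\le t<\tau .
\]
Let $q_*=\sup|q|$. For $\varphi$ of bounded variation, symmetry of $\Gamma$, integration by parts and Lemma-2 give
\begin{equation}\label{abel}
\Big|\int\varphi u\,d\nu\Big|=\Big|\int\{(\rho+\Gamma)^{-1}\varphi\}\,(\rho u+\Gamma u)\,d\nu\Big|\le C\|\varphi\|_{BV}\,q_* .
\end{equation}
Taking $\varphi=\Gamma(s,\cdot)$ shows that $\sup|\Gamma u|\le Cq_*$.

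Now consider the energy $\cE=q^2+l^2a\rho v^2$. On each piece, $q'=-l^2\rho v-\rho\tilde u-\Gamma u$ and $v'=q/a$. Hence
\[
\cE'=-2q(\rho\tilde u+\Gamma u)+l^2(a\rho)'v^2,\qquad |\cE'|\le C\cE+C|q|(|\tilde u|+q_*).
\]
The functions $q$ and $v$ are continuous on $[0,\tau)$, so $\cE$ changes by at most a constant factor at each visit time. By \eqref{equiv} and \eqref{sizes}, each of $\int\cE\,dt$, $\int q^2dt$ and $\int\tilde u^2dt$ is at most $Cl^{-2}$. Apply Gronwall's inequality in both directions from a point where $\cE$ does not exceed its average. With the Cauchy--Schwarz inequality this yields
\[
q_*^2\le Cl^{-2}+C\int_0^\tau|q|(|\tilde u|+q_*)\,dt\le Cl^{-2}+Cl^{-1}q_* .
\]
Thus $q_*\le C/l$. Taking $\varphi=f$ in \eqref{abel} proves \eqref{window}.

\head{Step 3: the spectral tail is heavy.} From now on, suppose that $Kh=g$ has no solution. We claim that
\begin{equation}\label{tail}
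\sum_{l\ge N}\mu_l\ge c_1/N\qquad\text{for all integers }N\ge1 .
\end{equation}
If $\psi$ agreed $\nu$-almost everywhere with an element of $\cH$, we would have $g=K\psi$. Since $\psi$ is piecewise Lipschitz, it must therefore have a jump of some size $d>0$. That is, $\psi(0+)\ne0$, or its one-sided limits differ at a positive visit time, or $\psi(\tau-)\ne\psi(\tau)$.

Let $\psi^N=\sum_{\omega_j<N}\psi_ju_j$. By \eqref{window}, $\|\psi^N\|^2\le\sum_{l<N}(l+1)^2\mu_l\le CN$. Hence
\[
\psi^N(0)=0,\qquad |\psi^N(s)-\psi^N(t)|\le C(N|s-t|)^{1/2}.
\]
Within distance $c/N$ of the jump, $\psi^N$ stays within $d/8$ of its value at the jump, and $\psi$ stays within $d/8$ of its one-sided limits. So $|\psi-\psi^N|\ge d/4$ on an interval of length $c/N$, or else at the atom $\tau$. By \eqref{equiv}, $Q(\psi-\psi^N,\psi-\psi^N)\ge c_1/N$, which is \eqref{tail}.

\head{Step 4: interpolation.} Fix an integer $H\ge\max(2,8C_1/c_1)$ and put $N=Hk$. Call $l\in[N,HN)$ \emph{heavy} if $\mu_l\ge c_1/(4HN^2)$. The other indices in this range have total mass at most $c_1/(4N)$. By \eqref{window}, so do the indices $l\ge HN$. By \eqref{tail}, the heavy indices then have total mass at least $c_1/(2N)$. Each has mass at most $C_1/N^2$, so there are at least $4k$ of them. Choose heavy indices $l_0<\dots<l_k$, no two consecutive.

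Let $p$ be admissible in \eqref{poly}. Among the eigenvalues $\kappa_j$ with $l_i\le\omega_j<l_i+1$, let $s_i$ minimize $|p|$. The corresponding frequencies are below $HN$, and the $i$th and $j$th differ by at least $|i-j|$. So
\[
(HN)^{-2}\le s_i<1,\qquad |s_i-s_j|\ge2|i-j|(HN)^{-3}.
\]
Lagrange's formula gives
\[
1=\sum_{i=0}^kp(s_i)\prod_{j\ne i}\frac{1-s_j}{s_i-s_j}
\le\max_i|p(s_i)|\sum_{i=0}^k\frac{(HN)^{3k}}{2^k\,i!\,(k-i)!}
=\max_i|p(s_i)|\,\frac{(HN)^{3k}}{k!}.
\]
Keep in \eqref{poly} only the window at which this maximum is attained. Since $HN=H^2k$,
\[
\Delta_k\ge\frac{(k!)^2}{(H^2k)^{6k}}\cdot\frac1{(H^2k)^2}\cdot\frac{c_1}{4H^3k^2}\ge(c/k)^{4k}.
\]
\done

\subsection*{Proof of Theorem-3}

We return to the original notation for $h$. Suppose that $Kh=g$, and put $X=\zeta-Rh$. Then $E_bX=0$. Also $X$ is orthogonal to $Rh$, so $\|X\|_2\le\|\zeta\|_2\le\|U_\alpha\|_2$. By \eqref{Kg} and continuity, $E[XY(t)\xi(t)]=0$ for all $t\in[0,\tau)$. Subtracting the equation at $t=0$ gives
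\begin{equation}\label{boundary}
t^{-1}E[XY(t)\{\xi(t)-\xi(0)\}]=t^{-1}E[X\xi(0);T<t].
\end{equation}
As $t\downarrow0$, the left side tends to $E[X\xi'(0)]$. Since $E_bX=0$ and $E[X\xi(0)]=0$, this limit equals $\alpha E[X\{m'(0)-s\}e^{\eta(0)}]$ for every $s\in\mathbb R$.

On $\{T<t\}$, the variable $X$ differs from $\delta\{m(0)-E_bm(0)\}$ by at most $CZ(t+\int_0^t|h|)$. This difference contributes $o(1)$ to the right side of \eqref{boundary}. Use \eqref{density} on the first piece with $d=1$ and $X_t=m(0)$. The right side of \eqref{boundary} then tends to
\[
f_0=\lambda_0(0)E\big[e^{\eta(0)}\Cov_0(m(0),e^{\eta(0)})\big].
\]
Under $E_0$, which reweights a normal law by $e^{\eta(0)}$, the variable $m(0)$ is normal with variance $v_0$. So the covariance is $\alpha v_0E_0e^{\eta(0)}$, and
\begin{equation}\label{fzero}
f_0=\alpha\lambda_0(0)E[v_0e^{2\eta(0)}].
\end{equation}
Equating the two limits and applying the Cauchy--Schwarz inequality contradicts A4. The remaining assertions follow from Theorem-2. \done

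\subsection*{The Example with Large Measurement Error}

In model \eqref{example}, write $e_j=\varepsilon_j/\sigma$. The law of $(b,T,\delta,e)$ does not depend on $\sigma$, and $e$ is independent of $(b,T,\delta)$. Put $\bar b(t)=E(b\mid T=t,\delta=1)$. Then
\[
U_\alpha=\int(b-\bar b)\,dM,\quad U_\mu=\frac1\sigma\sum_je_j,\quad U_D=\frac{b^2-D}{2D^2},\quad \sigma^2U_{\sigma^2}=\frac12\sum_j(e_j^2-1).
\]
Let $K_\infty$ be the operator $K$ when only $(T,\delta)$ is observed. The proof of Lemma-1 gives $\|K_\infty\|<1$. Conditioning on more data reduces expected conditional variances, so $K\le K_\infty$ for every $\sigma$.

\head{Lemma-3:} \emph{In model \eqref{example}, let $\sigma$ be sufficiently large. Every function $X$ of $(b,T,\delta)$ with $\|X\|_4<\infty$ satisfies}
\begin{equation}\label{noise}
\|E_bX-E(X\mid T,\delta)\|_2\le C\|X\|_4/\sigma .
\end{equation}
\emph{For the coordinate $\alpha$, we have $c\sigma^{-2}\le I_\eff\le C\sigma^{-2}$. The constants do not depend on $\sigma$.}

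\head{Proof:} We may assume $E(X\mid T,\delta)=0$. Reweighting by
\[
L=\exp\Big\{-\frac b\sigma\sum_je_j-\frac{Jb^2}{2\sigma^2}\Big\}
\]
makes $y$ independent of $(b,T,\delta)$ and leaves the law of the latter unchanged. So $E[LX\,E_bX]=0$, and
\[
\|E_bX\|_2^2=E[(1-L)X\,E_bX]\le\|1-L\|_4\|X\|_4\|E_bX\|_2 .
\]
Since $|\log L|\le C(b^2+|e|^2)/\sigma$, we have $\|1-L\|_4\le C/\sigma$ for large $\sigma$. This proves \eqref{noise}.

Now define
\[
X_*=\int\{b-(t\bar b(t))'\}\,dM(t)=\delta\{b-\bar b(T)-T\bar b'(T)\}-T\{b-\bar b(T)\}e^{\alpha b}.
\]
We have $E(X_*\mid T,\delta)=0$. For $\delta=1$ this follows from $\bar b'(t)=-\Cov(b,e^{\alpha b}\mid T=t,\delta=1)$. For $\delta=0$ it follows from $E[\{b-\bar b(\tau)\}e^{\alpha b}\exp(-\tau e^{\alpha b})]=0$. The scores $S_\alpha-Bh$ are exactly the variables
\[
V_h=E_b\Big(X_*-\int h\,dM\Big),\qquad h\in\cH,
\]
after a translation of $h$. Taking $h=0$ and using \eqref{noise} gives $I_\eff\le C\sigma^{-2}$.

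For the lower bound, projection on $(T,\delta)$ gives $EV_h^2\ge\langle h,(1-K_\infty)h\rangle\ge c\|h\|^2$. Next let $\chi=E(X_*b\mid T,\delta)$. It is bounded, and it tends to $D$ as $T\downarrow0$ with $\delta=1$, so $E\chi^2>0$. We have
\[
E[V_h\,y_1\chi]=E\Big[\Big(X_*-\int h\,dM\Big)b\chi\Big]\ge E\chi^2-C\|h\|,\qquad \|y_1\chi\|_2\le C\sigma .
\]
This gives $\|V_h\|_2\ge c/\sigma$ when $\|h\|$ is below a small constant. The previous bound covers all other $h$. \done

\subsection*{Proof of Theorem-4}

\emph{Part 1.} The derivative of the complete-data log density with respect to $b$ is $U_\mu-b/D+\alpha M(\tau)$, and its mean given $O$ is zero. So $S_\mu=E_b\{b/D-\alpha M(\tau)\}$.

As $\sigma\to0$, we have $E_bX\to X$ in $L^2$ for every square integrable function $X$ of $(b,T,\delta)$. For bounded continuous functions this follows from $y_1\to b$, and such functions are dense. Hence
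\[
(S_\mu,S_\alpha,S_D)\to\big(b/D-\alpha M(\tau),\,U_\alpha,\,U_D\big)\quad\text{in }L^2 .
\]
These limits are nonzero and mutually orthogonal, and the first has second moment $1/D+\alpha^2P(\delta=1)$.

The statistic $\sum_j(e_j-\bar e)^2$ is a function of $O$, so the second moment of $\sigma^2S_{\sigma^2}$ lies between $(J-1)/2$ and $J/2$. Its inner product with any of the other three scores equals that of $\frac12\sum_j(e_j^2-1)$. This tends to zero, because the limits above are independent of $e$. After rescaling the $\sigma^2$-coordinate, $E[SS^\top]$ is thus asymptotically diagonal, with diagonal entries bounded away from zero and infinity. This gives the limit of $\Sigma_{\mu\mu}$.

If $\mu+b$ were also observed and all other parameters were known, the information for $\mu$ would be $1/D$. The convolution theorem gives the lower bound $D$.

\medskip
\emph{Part 2.} Put $s_\alpha=E(U_\alpha\mid T,\delta)$ and $s_D=E(U_D\mid T,\delta)$. By \eqref{noise}, and because $y_j/\sigma\to e_j$ in $L^4$,
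\[
(S_\alpha,S_D,\sigma S_\mu,\sigma^2S_{\sigma^2})\to\Big(s_\alpha,\ s_D,\ \sum_je_j,\ \tfrac12\sum_j(e_j^2-1)\Big)\quad\text{in }L^2 .
\]
The last two limits are nonzero, and are orthogonal to each other and to the first two. Given $\delta=1$ and $T=t\downarrow0$, the law of $b$ tends to $N(\alpha D,D)$. On this event,
\[
s_D\to\alpha^2/2,\qquad s_\alpha=t\,\bar b'(0)+o(t),\qquad \bar b'(0)=-\alpha De^{3\alpha^2D/2}\ne0 .
\]
So $s_\alpha$ and $s_D$ are linearly independent. The limiting matrix of second moments is invertible, and $\Sigma_{\alpha\alpha}$ has a finite limit. The lower bound $c\sigma^2$ follows from Lemma-3 and the convolution theorem in the submodel where only $\alpha$ and $\Lambda$ vary. \done

\subsection*{Proof of Theorem-5}

We check that the constants in the proof of Theorem-2 are uniform in $\sigma\ge1$. Here $\xi'=0$, so $\Gamma=0$, $Q(u,u)=\int\rho u^2d\nu$ and $\psi=f/\rho$.

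The quantities $a$, $\eta$ and $U_\alpha$ do not depend on $\sigma$. Hence the bounds and Lipschitz constants for $\rho$ and $f$ obtained from \eqref{density} are uniform. Measurements with $\sigma>1$ can be generated by adding independent noise to those with $\sigma=1$. So $\rho$ is at least its value at $\sigma=1$. The computation leading to \eqref{fzero} gives
\[
f(0+)=\alpha\,(1/D+J/\sigma^2)^{-1}Ee^{2\alpha b},
\]
so the jump $|\psi(0+)|$ is bounded away from zero. Finally, $\kappa_1\le\|K_\infty\|<1$ and $\Delta_0\le EU_\alpha^2$. These are all the inputs to Steps 1--4.

Thus $(c/k)^{4k}\le\Delta_k\le(C/k)^{4k}$ uniformly in $\sigma\ge1$. Dividing by $I_\eff$ and using Lemma-3 proves the first assertion.

For $k\sim s\log\sigma/\log\log\sigma$ with $s>0$ fixed, it follows that
\[
\log(I_k/I_\eff-1)=\{2-4s+o(1)\}\log\sigma .
\]
So $I_k/I_\eff$ tends to infinity if $s<1/2$ and to one if $s>1/2$. Since $I_k$ is nonincreasing in $k$, the limits of $\Pi(k,\sigma)$ follow. \done

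\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Beckermann, B. and Kuijlaars, A.B.J. (2002). Superlinear CG convergence for special right-hand sides. \emph{Electron. Trans. Numer. Anal.} \textbf{14}, 1--19.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22}, 366--389.

Dempster, A.P., Laird, N.M. and Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. \emph{J. Roy. Statist. Soc. B} \textbf{39}, 1--38.

Francesconi, F., Kar\'atson, J., Lados, B. and Rowlett, J. (2026). Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues. arXiv:2610.14946.

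Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} \textbf{33}, 181--194.

Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. \emph{Bernoulli} \textbf{22}, 589--614.

Hsieh, F., Tseng, Y.K. and Wang, J.L. (2006). Joint modeling of survival and longitudinal data: likelihood approach revisited. \emph{Biometrics} \textbf{62}, 1037--1043.

Li, S., Ouyang, E., Mejia-Sanchez, A.I., Cui, X. and Li, G. (2026). FastJM: an R package for efficient implementation of semiparametric joint models for longitudinal and survival data. arXiv:2608.14127.

Louis, T.A. (1982). Finding the observed information matrix when using the EM algorithm. \emph{J. Roy. Statist. Soc. B} \textbf{44}, 226--233.

Mohammad, K.A., Hirose, Y., Surya, B. and Yao, Y. (2021). Efficient estimation for the joint model of survival and longitudinal data. arXiv:2106.04142.

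van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Winther, R. (1980). Some superlinear convergence results for the conjugate gradient method. \emph{SIAM J. Numer. Anal.} \textbf{17}, 14--17.

Wulfsohn, M.S. and Tsiatis, A.A. (1997). A joint model for survival and longitudinal data measured with error. \emph{Biometrics} \textbf{53}, 330--339.

Xu, C., Baines, P.D. and Wang, J.L. (2014). Standard error estimation using the EM algorithm for the joint modeling of survival and longitudinal data. \emph{Biostatistics} \textbf{15}, 731--744.

Zeng, D. and Cai, J. (2005). Asymptotic results for maximum likelihood estimators in joint analysis of repeated measurements and survival time. \emph{Ann. Statist.} \textbf{33}, 2132--2163.

\end{document}
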